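# An Exact Network Condition and a Universal Stepsize Rule for the Distributed Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the networks on which a choice of stepsizes can make the distributed subgradient method minimize a sum of Lipschitz convex functions. The weights are time-varying and only row-stochastic, with self-weights bounded away from zero. The delays may be unbounded, provided that old information is eventually discarded. We show that some cost-independent stepsizes drive all estimates to the optimal set of every problem having a minimizer if and only if the network is *recurrent*: any one agent, by freezing its value, would draw all the others to it. Consensus is neither necessary nor sufficient for this. A single explicit local stepsize rule works on all recurrent networks. It requires the $m$ agents to know $m$ and their own labels, and to append $m+1$ scalars to their messages. For a constant-parameter version of the rule, we bound the error of averaged estimates in terms of the expected number of times that a backward random walk tours the agents. We also prove a lower bound in terms of the same quantity, for all cost-independent stepsizes that attain a given accuracy on $m$ scalar test problems.

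## 1 Introduction

In the distributed subgradient method of Nedić and Ozdaglar [13], each of $m$ agents averages the estimates it receives and steps along a subgradient of its own cost $f_i$. The aim is to minimize $\sum_i f_i$. The model of [13] allows general stochastic weights and a separate stepsize for each agent. Its optimization results, however, require doubly stochastic weights, bounded intervals between communications, and no delays. The reason given for the first requirement is that the limit vectors $\phi(s)$, which measure the influence of the agents at time $s$, must become uniform.

In this paper, we ask what the method really requires of the network when the freedom in the stepsizes is used. We assume throughout this discussion that the costs are convex and $L$-Lipschitz, that a minimizer exists, that self-weights are at least some $\eta>0$, and that old information is eventually discarded. Our results are as follows.

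*An exact condition.* Some cost-independent stepsizes drive all estimates to the optimal set of every problem if and only if the network is recurrent (Proposition 5). If the network is not recurrent, then for every bound on the stepsizes there is a scalar problem that defeats all stepsizes within that bound, even those chosen with knowledge of the costs and of the future.

*A universal rule.* One explicit local rule succeeds on every recurrent network (Proposition 4). The agents need $m$ and their labels, but no out-degrees, iteration counter, or bounds on delays. Thus, knowing the future weights does not enlarge the class of networks on which the method can be made to converge. This class includes networks on which plain averaging never reaches agreement.

*The tradeoff between accuracy and time.* With a constant parameter $\gamma$, an averaged estimate has error at most $R^2/(2\gamma N)+12m^2L^2\gamma$ whenever $N\ge1$ (Proposition 3). Here, $R$ is the initial distance to a solution and $N$ is the expected number of tours of a backward random walk. On every network, the first term, at the best-placed estimate, is optimal within a factor $O(\ln m/\eta)$ among cost-independent stepsizes that are equally accurate on $m$ test problems (Proposition 6).

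With a common stepsize, unbalanced switching weights prevent convergence in general (Li *et al.* [4]). Lou *et al.* [7], working with strictly convex-concave saddle-point problems and uniformly connected graphs, showed that stepsizes proportional to $1/\phi_i(k+1)$ restore convergence. These stepsizes depend on all future weights. Implementable versions are given in [7] for periodic weights and for weights with a common left eigenvector. For a fixed matrix, the eigenvector can be learned online (Mai and Abed [8], Xi *et al.* [17]). Push-sum methods handle time-varying directed graphs when out-degrees are known (Nedić and Olshevsky [11]), and push-sum averaging tolerates slowly growing intercommunication intervals (Olshevsky *et al.* [14]). Under total asynchrony, Wu *et al.* [16] prove convergence for strongly convex costs and a fixed symmetric matrix, to a point that is in general only approximately optimal.

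The closest work is that of Liang, Song, and Yuan [5]. They obtain exact averaging over time-varying row-stochastic weights with bounded connectivity intervals, and build on it a gradient method for smooth costs. Their agents track an $m$-vector of weights and reset their own entry to a prescribed value. Our rule uses the same device, applied to accumulated stepsizes and with a target that moves with the least represented agent. Enlarging the step of an agent that has fallen behind also appears in Zhang and You [18]. Backward Markov chains are a standard tool for products of stochastic matrices (see Touri [15]), and subgradient steps along a Markov chain were studied by Johansson *et al.* [3]. Our main new tool is a Lyapunov function that is jointly convex in the estimate and the accumulated stepsizes. No averaging can increase it beyond the average of its values, so we never need to bound the disagreement among the agents.

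Section 2 presents the model and the rule. Section 3 relates recurrence to the usual connectivity assumptions and to the vectors $\phi(s)$. Section 4 contains the main results, and Section 5 lists open questions.

**Basic Notation and Notions:**

We write $x'$ for the transpose and $\|x\|$ for the Euclidean norm of a vector $x$. The vector of ones is $e$, the $i$-th unit vector is $e_i$, and $[a]_+=\max\{a,0\}$. Inequalities between vectors are componentwise. A *stochastic vector* has nonnegative entries with sum 1. For a random vector $\xi$, we write $\bar\xi=\mathsf E\,\xi$ and $\mathrm{sd}(\xi)=(\mathsf E\|\xi-\bar\xi\|^2)^{1/2}$. The subdifferential of a convex function $F$ at $x$ is $\partial F(x)$.

## 2 Multi-agent Model

We describe first the exchange of information, which we regard as given, and then the optimization method, in which only the stepsizes are ours to choose.

### 2.1 Information Exchange Model

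There are $m\ge2$ agents. In slot $k=0,1,\ldots$, agent $i$ uses a stochastic vector $a^i(k)\in\mathbb R^m$. It gives weight $a^i_j(k)$ to the value that agent $j$ held at time $\tau^i_j(k)\in\{0,\ldots,k\}$, where $\tau^i_i(k)=k$. We call the collection of weights and times a *network*. The network is *delay-free* if $\tau^i_j(k)=k$ for all $i,j,k$. Agent $i$ is *idle* in slot $k$ if $a^i_i(k)=1$.

**Assumption 1** *(Self-Weights)* For some $\eta\in(0,1)$, we have $a^i_i(k)\ge\eta$ for all $i$ and $k$.

**Assumption 2** *(Old Information Is Discarded)* For all $i$ and $j$, we have $\tau^i_j(k)\to\infty$ as $k\to\infty$.

Assumption 2 is the delay condition of the totally asynchronous model of Bertsekas and Tsitsiklis [1].

A *node* is a pair $(i,k)$ consisting of an agent and a time. The *backward walk* is the Markov chain that moves from $(i,k+1)$ to $(j,\tau^i_j(k))$ with probability $a^i_j(k)$ and ends when it reaches time 0. The move from $(j,k+1)$ to $(j,k)$ is a *pause* at agent $j$ at time $k$. A *tour* is a stretch of consecutive moves containing a pause at every agent. For the walk started at $(i,k)$, we define

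$$h^i_j(k,s)=\mathsf P\{\text{the walk visits a node }(j,r)\text{ with }r\ge s\},$$

$$N^i(k)=\mathsf E[\text{maximum number of disjoint tours in the walk}].$$

The starting node counts as visited.

**Assumption 3** *(Recurrence)* For all $i$, $j$, and $s$, we have $h^i_j(k,s)\to1$ as $k\to\infty$.

To interpret this, suppose that all values are 0 until agent $j$ adopts the value 1 at time $s$. Agent $j$ keeps this value forever, while the others continue to average. Then $h^i_j(k,s)$ is the value of agent $i$ at time $k$.

We will often use the following fact. Suppose that numbers $w$ attached to nodes and $c$ attached to moves satisfy

$$w(\text{node})\le\mathsf E[c(\text{next move})+w(\text{next node})]$$

at every node of positive time. Then, for any stopping rule, $w(\text{start})$ is at most the expected sum of $c$ over the moves made plus the expected value of $w$ at the stopping node. The same holds with equalities. This follows by induction, since each move decreases the time. We refer to it as *unrolling*.

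### 2.2 Optimization Model

The agents wish to solve

$$\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\quad\text{over }x\in\mathbb R^n. \tag{1}$$

The optimal value is $f^*$ and the optimal set is $X^*$. By a *problem* we always mean one that satisfies the following.

**Assumption 4** *(Costs)* Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz for some $L>0$, and $X^*$ is nonempty.

The method is that of [13, Eq. (3)], with delays allowed:

$$x^i(k+1)=\sum_{j=1}^m a^i_j(k)\,x^j(\tau^i_j(k))-\alpha^i(k)d_i(k),\qquad d_i(k)\in\partial f_i(x^i(k)). \tag{2}$$

A *schedule* is a family of stepsizes $\alpha^i(k)\ge0$ that may depend on the whole network, including its future, but not on the costs or the estimates. A schedule *solves* a problem if $\mathrm{dist}(x^i(k),X^*)\to0$ for all $i$, all initial estimates, and all choices of subgradients.

We now define our rule. It has parameters $\gamma>0$ and $\rho\in[0,1/(2\gamma)]$. The *state* of an agent is a triple $u=(x,q,g)$ consisting of an estimate $x$, a vector $q\in\mathbb R^m$, and a scalar $g$. The entry $q_j$ records how much more stepsize has gone into $x$ from agent $j$ than from the least represented agent. The scalar $g$ caps this excess. A state is *admissible* if

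$$0<g\le\gamma,\qquad 0\le q\le ge.$$

We use two maps. The *step* of agent $i$ raises its own entry to the cap:

$$\mathcal S_iu=(x-\beta d,\ q+\beta e_i,\ g),\qquad \beta=g-q_i,\quad d\in\partial f_i(x).$$

The *clearing* map removes the part of $q$ that is common to all agents:

$$\mathcal Cu=(x,\ q-\delta e,\ (1-\rho\delta)g),\qquad \delta=\min_j q_j.$$

Starting from $u^i(0)=(x^i(0),0,\gamma)$, the agents update their states $u^i(k)=(x^i(k),q^i(k),g^i(k))$ by

$$v^i(k)=a^i_i(k)\,\mathcal S_iu^i(k)+\sum_{j\ne i}a^i_j(k)\,u^j(\tau^i_j(k)),\qquad u^i(k+1)=\mathcal Cv^i(k). \tag{3}$$

The admissible states form a convex set, and $\mathcal S_i$ preserves it. So does $\mathcal C$, because $\rho\delta\le1/2$ and $q_j-\delta\le g-\rho g\delta$. Hence all states in (3) are admissible. Also, $\min_jq^i_j(k)=0$ for all $i$ and $k$.

The estimates generated by (3) obey exactly the iteration (2), with

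$$\alpha^i(k)=a^i_i(k)\big(g^i(k)-q^i_i(k)\big). \tag{4}$$

We call (3)–(4) the *balancing rule*. Since $q$ and $g$ do not depend on the costs or the estimates, it defines a schedule.

## 3 Recurrence of the Backward Walk

In this section, we show that the standard connectivity models are recurrent, and we compare recurrence with consensus.

### 3.1 Basic Properties

The first lemma shows that it is enough to bound the visiting probabilities away from zero.

**Lemma 1** Let Assumptions 1 and 2 hold. Suppose that there is $p>0$ such that $\liminf_k h^i_j(k,s)\ge p$ for all $i,j,s$. Then:

(a) For all $i,j,s$, the probability that the walk from $(i,k)$ pauses at $j$ at some time $r\ge s$ tends to 1. In particular, the network is recurrent.

(b) $N^i(k)\to\infty$ for all $i$.

**Proof.** By Assumption 2, for each $s_1$ there is $s_2\ge s_1$ such that $\tau^i_j(r)\ge s_1$ for all $i,j$ and $r\ge s_2$. For a walk started after time $s_2$, the first node of time at most $s_2$ then has time at least $s_1$.

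(a) Fix $j$ and $s$. Let $w^i(k)$ be the probability that there is no such pause, and let $w=\limsup_k\max_iw^i(k)$. Given $\varepsilon>0$, choose $s_1\ge s$ so that $w^l(r)\le w+\varepsilon$ for all $l$ and $r\ge s_1$. Choose $s_2$ as above.

At its first visit to a node $(j,r)$ with $r>s_2$, the walk pauses with probability at least $\eta$. By the Markov property at the first node of time at most $s_2$,

$$w^i(k)\le\big(1-\eta\,h^i_j(k,s_2+1)\big)(w+\varepsilon)\qquad\text{for }k>s_2.$$

Thus $w\le(1-\eta p)(w+\varepsilon)$ for every $\varepsilon>0$, which gives $w=0$.

(b) Suppose that $\ell=\liminf_k\min_iN^i(k)$ is finite. Choose $s_1$ so that $N^l(r)\ge\ell-1/2$ for all $l$ and $r\ge s_1$, and choose $s_2$ as above. By part (a), with probability tending to 1 the walk has completed a tour when it first reaches a time at most $s_2$. Hence $\ell\ge1+\ell-1/2$, a contradiction. ■

Let $E_k=\{(j,i)\mid a^i_j(k)>0\}$, and let $E_\infty$ be the set of edges that belong to infinitely many $E_k$.

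**Proposition 1** *(Recurrent Networks)* Let Assumptions 1 and 2 hold, and let every positive weight be at least $\eta$. The network is recurrent in each of the following cases.

(a) It is delay-free, and the union of any $B$ consecutive edge sets is strongly connected. In this case, with $B_1=(m-1)B+1$,

$$N^i(k)\ge\frac{\eta^{B_1}}{m}\left\lfloor\frac{k}{B_1}\right\rfloor-1. \tag{5}$$

(b) It is delay-free, each $E_k$ is symmetric, and $E_\infty$ is strongly connected.

(c) There is a fixed strongly connected directed graph such that, in each slot, each agent either is idle or gives positive weight to all of its in-neighbors, and each agent does the latter infinitely often.

**Proof.** Fix $j$ and $s$, and write $h^i(k)=h^i_j(k,s)$. We verify the hypothesis of Lemma 1. For $k\ge s$, we have $h^j(k)=1$ and

$$h^i(k+1)=\sum_la^i_l(k)\,h^l(\tau^i_l(k))\qquad\text{for }i\ne j.$$

In the delay-free cases, let $S(k)=\{i\mid h^i(k)>0\}$ and $\mu(k)=\min_{i\in S(k)}h^i(k)$. Then $S(s)=\{j\}$, $\mu(s)=1$, $S(k)\subseteq S(k+1)$, and $\mu(k+1)\ge\eta\mu(k)$. Moreover, $\min_ih^i(k)$ is nondecreasing.

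(a) The set $S(k)$ grows at least once in every $B$ slots until it contains all agents. Hence $h^i(k)\ge\eta^{(m-1)B}$ for $k\ge s+(m-1)B$, which proves recurrence.

It also follows that any $B_1$ consecutive moves contain a pause at a prescribed agent with conditional probability at least $\eta^{B_1}$. Divide the walk into blocks of $B_1$ moves. Prescribe the agents cyclically, passing to the next agent after each successful block. Every $m$ successes give a tour, which proves (5).

(b) We use the argument familiar from symmetric consensus [2, 6]. If $S(k+1)=S(k)$, then no edge of $E_k$ leaves $S(k)$. By symmetry, none enters it, so $\mu(k+1)\ge\mu(k)$. The set grows at most $m-1$ times, so $\mu(k)\ge\eta^{m-1}$ for all $k\ge s$. By the connectivity of $E_\infty$, the set eventually contains all agents.

(c) Let $\ell_i=\liminf_kh^i(k)$, and let $l$ be an in-neighbor of $i\ne j$. An idle slot leaves $h^i$ unchanged, and any other slot gives $h^i(k+1)\ge\eta h^l(\tau^i_l(k))$. By Assumption 2, $\ell_i\ge\eta\ell_l$. Since $\ell_j=1$, we obtain $\ell_i\ge\eta^{m-1}$ for all $i$. ■

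Case (a) includes Assumptions 1–3 of [13], without double stochasticity. Case (b) places no bound on the intervals between communications. Case (c) is total asynchrony on a directed graph.

### 3.2 Limit Vectors $\phi(s)$

For the walk from $(i,k)$, consider the distribution of the first node of time at most $s$. We call the network *ergodic* if, for each $s$, this distribution converges as $k\to\infty$ to a limit $\phi(s)$ that does not depend on $i$. On an ergodic network, plain averaging reaches consensus from every starting time.

In the delay-free case, $\phi(s)$ is the limit vector of [13]. The network is ergodic under Assumptions 1–3 of [13], by Lemma 4 of that paper. It is also ergodic under the hypotheses of Proposition 1(b); see [2, 6].

**Proposition 2** *(Recurrence and Consensus)* Among delay-free networks satisfying Assumption 1:

(a) An ergodic network with $\limsup_s\phi_j(s)>0$ for all $j$ is recurrent.

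(b) There is a recurrent network that is not ergodic.

(c) There is an ergodic network, with $E_\infty$ strongly connected, that is not recurrent.

**Proof.** (a) For each $r\ge s$, we have $\liminf_kh^i_j(k,s)\ge\phi_j(r)$. Hence Lemma 1 applies.

For the other parts, let $m=3$. We say that $i$ *listens to* $j$ when $a^i_i(k)=a^i_j(k)=1/2$. Agents that are not listening are idle. Time is divided into phases $r=0,1,\ldots$.

(b) We use a version of the classical counterexample to consensus [1, 2]. In phase $r$, agent $r+1$ listens to agent $r+2$ for $r+2$ slots, with labels taken modulo 3. This network is recurrent by Proposition 1(c).

Run plain averaging from the values $(0,0,1)$. Let $\Delta_r$ be the distance between the values of the two agents that are idle in phase $r$. At the end of that phase, agent $r+1$ is within $2^{-r-2}$ of agent $r+2$, so $\Delta_{r+1}\ge\Delta_r-2^{-r-2}$. Since $\Delta_0=1$, we have $\Delta_r\ge1/2$ for all $r$.

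(c) In phase $r$, agent 2 first listens to agent 3 for one slot. Agents 2 and 3 then listen to agent 1 for $r+2$ slots. Finally, agent 1 listens to agent 2 for one slot. The set $E_\infty$ is strongly connected. Under plain averaging, the intervals spanned by the three values are nested, and phase $r$ multiplies their length by at most $2^{-r-2}$. Hence the network is ergodic.

Now freeze agent 3 at the value 1, and start the others at 0. Before the last slot of phase $r$, agent 2 is within $2^{-r-2}$ of agent 1. Thus agent 1 gains at most $2^{-r-2}$ in that phase, and $h^1_3(k,0)\le1/2$ for all $k$. ■

## 4 Convergence of the Subgradient Method

We begin with the Lyapunov function. For $z\in X^*$ and an admissible state $u=(x,q,g)$, let

$$V_z(u)=\|x-z\|^2+2\sum_{j=1}^mq_j\big(f_j(x)-f_j(z)\big),$$

$$H(u)=\|q\|^2+\frac3m\,(2mg-e'q)^2,\qquad W_z(u)=V_z(u)+mL^2H(u).$$

The sum in $V_z$ offsets the first-order effect of a step on a single cost. Clearing then lowers $V_z$ in proportion to the error in the total cost. The term $H$ absorbs the second-order effects and makes $W_z$ convex.

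**Lemma 2** *(Basic Relations)* Let Assumption 4 hold, let $z\in X^*$, and let $u=(x,q,g)$ be admissible. Write $r=\|x-z\|$ and $\delta=\min_jq_j$. Then:

(a) $W_z(u)\ge\frac23r^2$ and $|W_z(u)-r^2|\le2mLgr+13m^2L^2g^2$.

(b) $H(\mathcal S_iu)\le H(u)$ and $W_z(\mathcal S_iu)\le W_z(u)$ for all $i$.

(c) $V_z(\mathcal Cu)=V_z(u)-2\delta(f(x)-f^*)$ and $H(\mathcal Cu)\le H(u)+12mg\delta$.

**Proof.** For an admissible state, the quantity $\omega=2mg-e'q$ lies in $[mg,2mg]$.

(a) We have $|V_z(u)-r^2|\le2mLgr$ and $3mg^2\le H(u)\le13mg^2$. These give the second inequality, and also

$$W_z(u)\ge r^2-2mLgr+3m^2L^2g^2=\tfrac23r^2+\tfrac13(r-3mLg)^2.$$

(b) Write $\mathcal S_iu=(x^+,q^+,g)$ and $\beta=g-q_i$. The subgradient inequality gives

$$\|x^+-z\|^2\le r^2-2\beta\big(f_i(x)-f_i(z)\big)+\beta^2L^2.$$

Since $f_j(x^+)\le f_j(x)+\beta L^2$ and $0\le q^+\le ge$, we also have

$$\sum_jq^+_j\big(f_j(x^+)-f_j(z)\big)\le\sum_jq_j\big(f_j(x)-f_j(z)\big)+\beta\big(f_i(x)-f_i(z)\big)+mg\beta L^2.$$

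Therefore,

$$V_z(\mathcal S_iu)\le V_z(u)+(2m+1)L^2g\beta.$$

The step increases $\|q\|^2$ by at most $2g\beta$. It decreases $\omega$ by $\beta$, and hence decreases $\omega^2$ by at least $2mg\beta$. Thus $H(\mathcal S_iu)\le H(u)-4g\beta$. Both claims follow, since $2m+1\le4m$.

(c) The identity follows from the definition of $V_z$. Clearing does not increase $\|q\|^2$. It increases $\omega$ by at most $m\delta$ and leaves it in $[0,2mg]$. Hence it increases $\omega^2$ by at most $4m^2g\delta$. ■

The next lemma takes the place of the consensus estimates used in [13].

**Lemma 3** *(Joint Convexity)* Let Assumption 4 hold. Then:

(a) For each $z\in X^*$, the function $W_z$ is convex on the set of admissible states.

(b) For each $\varepsilon>0$ and $z_0\in X^*$, the function

$$(u,z)\mapsto W_z(u)+\varepsilon\|z-z_0\|^2+\frac{4mL^2}{\varepsilon}H(u)$$

is jointly convex over admissible $u$ and $z\in X^*$.

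**Proof.** Let $(u,z)$ be a random pair taking finitely many values, with $u$ admissible and $z\in X^*$. Choose $s_j\in\partial f_j(\bar x)$. Since $q_j\ge0$,

$$\mathsf E[q_jf_j(x)]-\bar q_jf_j(\bar x)\ge\mathsf E[q_j\,s_j'(x-\bar x)]=\mathsf E[(q_j-\bar q_j)\,s_j'(x-\bar x)].$$

The numbers $\mathsf Ef_j(z)-f_j(\bar z)$ are nonnegative. Their sum is zero, because $f$ is constant on the convex set $X^*$. Hence each is zero, and

$$\mathsf E[q_jf_j(z)]-\bar q_jf_j(\bar z)=\mathsf E\big[(q_j-\bar q_j)\big(f_j(z)-f_j(\bar z)\big)\big].$$

We sum these relations over $j$, and use the Lipschitz bound, the Cauchy–Schwarz inequality, and $\mathrm{sd}(x)\le\mathrm{sd}(x-z)+\mathrm{sd}(z)$. This yields

$$\begin{aligned}
\mathsf EV_z(u)-V_{\bar z}(\bar u)&\ge\mathrm{sd}(x-z)^2-2L\sqrt m\,\mathrm{sd}(q)\big(\mathrm{sd}(x-z)+2\,\mathrm{sd}(z)\big)\\
&\ge-mL^2\mathrm{sd}(q)^2-4L\sqrt m\,\mathrm{sd}(q)\,\mathrm{sd}(z).
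\end{aligned}$$

Since $H(u)-\|q\|^2$ is convex, we have $\mathsf EH(u)-H(\bar u)\ge\mathrm{sd}(q)^2$. Consequently,

$$\mathsf EW_z(u)-W_{\bar z}(\bar u)\ge-4L\sqrt m\,\mathrm{sd}(q)\,\mathrm{sd}(z).$$

Taking $z$ constant proves (a). Part (b) follows from

$$4L\sqrt m\,\mathrm{sd}(q)\,\mathrm{sd}(z)\le\varepsilon\,\mathrm{sd}(z)^2+\frac{4mL^2}{\varepsilon}\,\mathrm{sd}(q)^2.\qquad■$$

### 4.1 Error Estimate for a Constant Cap

Let $\rho=0$, so that $g^i(k)=\gamma$ throughout. This is the counterpart of the constant stepsize in [13], and as there we estimate the error of averaged vectors. Let $\delta^i(k+1)$ be the amount $\delta$ cleared from $v^i(k)$. Starting from $t^i(0)=0$ and $y^i(0)=0$, define

$$\begin{aligned}
t^i(k+1)&=\sum_ja^i_j(k)\,t^j(\tau^i_j(k))+\delta^i(k+1),\\
y^i(k+1)&=\sum_ja^i_j(k)\,y^j(\tau^i_j(k))+\delta^i(k+1)\,x^i(k+1).
\end{aligned} \tag{6}$$

When $t^i(k)>0$, let $\hat x^i(k)=y^i(k)/t^i(k)$. This is a convex combination of estimates generated up to time $k$. To compute it, the agents also exchange $t$ and $y$, which have no effect on the iteration.

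**Lemma 4** *(Progress)* If $\rho=0$, then on every network $t^i(k)\ge\gamma N^i(k)$ for all $i$ and $k$.

**Proof.** Let $c^i(k)=q^i(k)+t^i(k)e$, so that $t^i(k)=\min_jc^i_j(k)$. Let $T_i:\mathbb R^m\to\mathbb R^m$ replace the $i$-th entry of a vector $c$ by $\gamma+\min_jc_j$. By (3) and (6),

$$c^i(k+1)=a^i_i(k)\,T_i\big(c^i(k)\big)+\sum_{j\ne i}a^i_j(k)\,c^j(\tau^i_j(k)).$$

Given a realization of the walk from $(i,k)$, list its pauses in order of increasing time. Apply the corresponding maps $T_j$ to the zero vector, and call the result $\tilde c$. Every component of every $T_j$ is concave and nondecreasing. Induction on $k$ and Jensen's inequality therefore give $c^i(k)\ge\mathsf E\,\tilde c$.

If the entries of a vector differ by at most $\gamma$, then $T_j$ preserves this property and lowers no entry. Hence each tour raises the smallest entry by at least $\gamma$. It follows that $\mathsf E\,\tilde c\ge\gamma N^i(k)e$. ■

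**Proposition 3** *(Error Estimate)* Let Assumption 4 hold, and use the balancing rule with $\rho=0$ on an arbitrary network. Suppose that $\max_j\|x^j(0)-z\|\le R$ for some $z\in X^*$ and $R>0$. Then, whenever $N^i(k)\ge1$,

$$f(\hat x^i(k))\le f^*+\frac{R^2}{2\gamma N^i(k)}+12m^2L^2\gamma. \tag{7}$$

In particular, if $N\ge1$ and $\gamma=R/(mL\sqrt{24N})$, the error is at most $5mLR/\sqrt N$ whenever $N^i(k)\ge N$.

**Proof.** Applying Lemmas 2(b), 3(a), and 2(c) to the update (3), we obtain

$$W_z(u^i(k+1))\le\sum_ja^i_j(k)\,W_z\big(u^j(\tau^i_j(k))\big)-2\delta^i(k+1)\big(f(x^i(k+1))-f^*-6m^2L^2\gamma\big).$$

We have $W_z\ge0$ and $W_z(u^j(0))\le R^2+12m^2L^2\gamma^2$. Unrolling gives

$$2\,\mathsf E\sum_{(j,r)}\delta^j(r)\big(f(x^j(r))-f^*-6m^2L^2\gamma\big)\le R^2+12m^2L^2\gamma^2,$$

where the sum is over the nodes of positive time on the walk from $(i,k)$. Unrolling (6) gives $t^i(k)=\mathsf E\sum\delta^j(r)$ and $y^i(k)=\mathsf E\sum\delta^j(r)x^j(r)$. By the convexity of $f$,

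$$f(\hat x^i(k))-f^*\le\frac{R^2+12m^2L^2\gamma^2}{2t^i(k)}+6m^2L^2\gamma. \tag{8}$$

Lemma 4 now yields (7), and the last claim follows by substitution. ■

The constant term in (7) does not depend on the network. It has the same order as that of the cyclic incremental method [10], whereas the constant term in [13, Proposition 3] grows exponentially with $(m-1)B$. The network enters only through $N^i(k)$. An agent that knows $R$ and $L$ can evaluate (8) from its own variable $t^i(k)$.

Under the hypotheses of Proposition 1(a), relations (5) and (7) give error $O(1/\sqrt k)$ at time $k$ when $\gamma$ is of order $1/\sqrt k$. The constant obtained from (5) is still exponential in $(m-1)B$. For doubly stochastic weights, estimates based on mixing times [12] can have a better dependence on $m$ and $B$.

### 4.2 Exact Convergence

We now let $\rho>0$. The cap then decreases only when all agents have contributed to an estimate, so it decreases at a pace set by the network.

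**Lemma 5** *(Vanishing Cap)* Let Assumptions 1–3 hold, and let $0<\rho\le1/(2\gamma)$. Then $g^i(k)\to0$ for all $i$.

**Proof.** Suppose that $g_\infty=\limsup_k\max_ig^i(k)>0$. Set $\kappa=\rho g_\infty/2\le1/4$ and $\lambda=(1-\kappa/2)g_\infty$. For each $j$, define the convex function

$$Z_j(u)=[g-\kappa q_j-\lambda]_+.$$

Steps do not increase $Z_j$, and neither does clearing. Indeed, clearing changes $g-\kappa q_j$ by $\delta(\kappa-\rho g)$, which is nonpositive if $g\ge g_\infty/2$. If $g<g_\infty/2$, then $g<\lambda$, and $Z_j$ is zero before and after clearing.

Since $(1-\kappa)g_\infty<\lambda$, there is $s$ such that $(1-\kappa)g^j(k)\le\lambda$ for all $j$ and $k\ge s$. This means that $Z_j(\mathcal S_ju^j(k))=0$ for $k\ge s$. Since $Z_j\le\gamma$, induction using (3) gives

$$Z_j(u^i(k))\le\gamma\,\mathsf P\{\text{the walk from }(i,k)\text{ has no pause at }j\text{ at a time }r\ge s\}.$$

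The right-hand side tends to zero by Lemma 1(a). Some entry of $q^i(k)$ is zero, so

$$g^i(k)\le\lambda+\max_jZ_j(u^i(k)).$$

It follows that $g_\infty\le\lambda$, a contradiction. ■

**Proposition 4** *(Convergence of the Balancing Rule)* Let Assumptions 1–4 hold, and use the balancing rule with any $\gamma>0$ and $0<\rho\le1/(2\gamma)$. Then:

(a) The estimates are bounded, and $\mathrm{dist}(x^i(k),X^*)\to0$ for all $i$.

(b) If the network is also ergodic, all estimates converge to the same point of $X^*$.

**Proof.** Define

$$G(u)=H(u)+\frac{12m}{\rho}\,g,\qquad \widetilde W_z(u)=V_z(u)+mL^2G(u).$$

Clearing decreases $g$ by $\rho g\delta$. By Lemma 2, neither steps nor clearing increase $G$. By Lemmas 2 and 3, for each $z\in X^*$ the function $\widetilde W_z$ is convex, is not increased by steps, and is decreased by at least $2\delta(f(x)-f^*)$ by clearing. In particular,

$$\widetilde W_z(u^i(k+1))\le\sum_ja^i_j(k)\,\widetilde W_z\big(u^j(\tau^i_j(k))\big). \tag{9}$$

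Fix $z_0\in X^*$. By (9) and Lemma 2(a), there is $D$ such that $\|x^i(k)-z_0\|\le D$ for all $i$ and $k$.

(a) Fix $\varepsilon>0$, and let

$$U(u)=\min_{z\in X^*}\Big\{\widetilde W_z(u)+\varepsilon\|z-z_0\|^2\Big\}+\frac{4mL^2}{\varepsilon}\,G(u).$$

The function $U$ is convex, by Lemma 3(b) and because partial minimization preserves convexity. It satisfies

$$U(\mathcal S_iu)\le U(u),\qquad U(\mathcal Cu)\le U(u)-2\delta(f(x)-f^*). \tag{10}$$

By Lemma 2(a), there is a constant $C_\varepsilon$ such that all admissible states with $\|x-z_0\|\le D$ satisfy

$$\tfrac23\,\mathrm{dist}^2(x,X^*)\le U(u)\le\mathrm{dist}^2(x,X^*)+\varepsilon D^2+C_\varepsilon g. \tag{11}$$

For the upper bound, take $z$ to be the projection of $x$ on $X^*$, which is within $D$ of both $x$ and $z_0$.

Let $M=\limsup_k\max_iU(u^i(k))$, which is finite by (11). We claim that $M\le\varepsilon D^2$. Suppose not, and let $\nu=(M-\varepsilon D^2)/3$. By compactness, there is $\mu>0$ such that

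$$f(x)-f^*\ge\mu\quad\text{whenever }\|x-z_0\|\le D\text{ and }\mathrm{dist}^2(x,X^*)\ge\nu.$$

Set $\theta=\min\{\nu,\mu/\rho\}$ and $Z=[U-M+\theta]_+$. The function $Z$ is convex and is not increased by steps.

By the convexity of $U$, relation (10), Assumption 2, and Lemma 5, there is $k_1$ with the following property. For all $i$ and $k\ge k_1$, the state $v=v^i(k)=(x,q,g)$ satisfies $U(v)\le M+\theta$ and $C_\varepsilon g\le\nu$. Its estimate is $x=x^i(k+1)$, so (11) applies to it. We show that

$$Z(\mathcal Cv)\le(1-\rho\delta)Z(v). \tag{12}$$

If $Z(v)=0$, this follows from (10). Otherwise, $U(v)>M-\nu=\varepsilon D^2+2\nu$, and (11) gives $\mathrm{dist}^2(x,X^*)\ge\nu$. By (10), clearing then decreases $U$ by at least

$$2\mu\delta\ge2\theta\rho\delta\ge\rho\delta Z(v),$$

which proves (12).

Choose $K$ such that $Z(u^i(k))\le Kg^i(k)$ at the finitely many nodes with $k\le k_1$. The inequality $Z\le Kg$ is preserved by steps and by convex combinations. For $k\ge k_1$ it is also preserved by clearing, because clearing multiplies $g$ by the factor in (12). Hence it holds at all nodes. Lemma 5 now gives $Z(u^i(k))\to0$ for all $i$, so $M\le M-\theta$. This contradiction proves the claim.

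By (11), $\limsup_k\mathrm{dist}^2(x^i(k),X^*)\le\frac32\varepsilon D^2$. Since $D$ does not depend on $\varepsilon$, part (a) follows.

(b) For $z\in X^*$, let $M_z=\limsup_k\max_i\|x^i(k)-z\|^2$. By Lemmas 2(a) and 5,

$$\widetilde W_z(u^i(k))-\|x^i(k)-z\|^2\to0.$$

Unroll (9) to the first node of time at most $s$, and let $k\to\infty$. This shows that $M_z$ is at most the mean of $\widetilde W_z$ under $\phi(s)$, for every $s$.

By Assumption 2, the times of the nodes in the support of $\phi(s)$ tend to infinity with $s$. Let $\pi$ be a weak limit point, as $s\to\infty$, of the distributions of the estimate under $\phi(s)$. It exists because the estimates are bounded, and it is supported on $X^*$ by part (a). For every $z\in X^*$,

$$\int\|x-z\|^2\,d\pi(x)\ge M_z,\qquad\text{while}\qquad\|x-z\|^2\le M_z\ \text{ on the support of }\pi.$$

Hence $\|x-z\|^2=M_z$ throughout the support. Taking $z$ in the support and $x=z$, we get $M_z=0$. ■

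Some condition beyond recurrence is needed in part (b). If all costs vanish, then (2) is plain averaging, which does not reach agreement in the example of Proposition 2(b). If the minimizer is unique, part (a) already gives convergence to it, even on that network.

We now come to our main result.

**Proposition 5** *(Exact Condition)* For a network satisfying Assumptions 1 and 2, the following statements are equivalent.

(a) The network is recurrent.

(b) The balancing rule solves every problem, for all $\gamma>0$ and $0<\rho\le1/(2\gamma)$.

(c) Some schedule solves every problem.

(d) There is $\bar\alpha<\infty$ such that, for every scalar problem with zero initial estimates, some subgradients and some stepsizes in $[0,\bar\alpha]$, which may depend on the problem, yield $\mathrm{dist}(x^i(k),X^*)\to0$ for all $i$.

**Proof.** Proposition 4 shows that (a) implies (b). Statement (b) implies (c), since the rule is a schedule.

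Assume (c). Fix $j$, let $f_j(x)=|x|$, and let the other costs be zero. Choose $d_j(k)\in\{-1,1\}$. All estimates tend to zero, so by (2) and Assumption 2,

$$\alpha^j(k)=\Big|\sum_la^j_l(k)\,x^l(\tau^j_l(k))-x^j(k+1)\Big|\to0.$$

Thus the schedule is bounded, and (d) holds.

Finally, suppose that (a) fails. Then there are $i,j,s$ and $\nu>0$ such that $h^i_j(k,s)\le1-\nu$ for infinitely many $k$. Given $\bar\alpha$, choose $b$ so that

$$\nu(b-s\bar\alpha)\ge1+\bar\alpha/\eta.$$

Let $f_j(x)=|x-b|$, let the other costs be zero, and start all estimates at zero. Consider any subgradients and any stepsizes in $[0,\bar\alpha]$.

All estimates are at most $M=b+\bar\alpha/\eta$. This follows by induction, and the only case to check is an update of agent $j$ with $x^j(k)\le b$. In that case,

$$x^j(k+1)\le\eta b+(1-\eta)M+\bar\alpha=M.$$

Also, the estimates at times up to $s$ are at most $s\bar\alpha$.

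Stop the walk from $(i,k)$ when it first reaches a node $(j,r)$ with $r\ge s$, or any node of time at most $s$. Until then it moves only from nodes of agents whose costs are zero. The first kind of stop has probability $h=h^i_j(k,s)$. Unrolling (2), we obtain for infinitely many $k$,

$$x^i(k)\le hM+(1-h)s\bar\alpha\le M-\nu(b-s\bar\alpha)\le b-1.$$

Since $X^*=\{b\}$ and $\bar\alpha$ was arbitrary, (d) fails. ■

Propositions 2 and 5 show that consensus is neither necessary nor sufficient for the existence of a successful schedule. For delay-free ergodic networks, the requirement in [13] that $\phi(s)$ become uniform can be replaced by the requirement that no component of $\phi(s)$ tend to zero. Propositions 1 and 4 show that, with the balancing rule, Assumptions 1–3 of [13] suffice for convergence to a common optimal point. When communication is symmetric, the bound on the intercommunication intervals can be dropped as well.

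### 4.3 A Lower Bound

We next show that the number of tours limits the speed of every accurate schedule. We measure accuracy on $m$ scalar *test problems*. In test problem $l$,

$$f_l(x)=|x|,\qquad f_j(x)=-\frac{x}{2m}\quad\text{for }j\ne l.$$

All agents start at the unique minimizer 0, and the subgradient of $|x|$ at 0 is taken to be 1. A schedule has *radius* $\sigma>0$ if $|x^i(k)|\le\sigma$ for all $i$ and $k$ on all test problems. Since $f(x)-f^*\ge|x|/2$ on these problems, a schedule that keeps the cost error of all estimates at most $\sigma/2$ has radius $\sigma$. Let

$$\bar N(k)=\max\{N^i(s)\mid1\le i\le m,\ s\le k\}.$$

**Proposition 6** *(Lower Bound)* On any network satisfying Assumption 1:

(a) The balancing rule with $\rho=0$ has radius $3\gamma$.

(b) Let a schedule have radius $\sigma$. For all $k$ and all $L,R>0$, there is a scalar problem with $L$-Lipschitz costs, started at distance $R$ from its minimizer, such that every convex combination $x$ of the estimates generated up to time $k$ satisfies

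$$f(x)-f^*\ge\min\left\{\frac{mLR}{2},\ \frac{\eta R^2}{36\,\sigma(1+\ln m)(1+\bar N(k))}\right\}. \tag{13}$$

**Proof.** (a) On test problem $l$, we claim that all states satisfy

$$-\gamma\le x\le2\gamma-q_l+\frac1{2m}\sum_{j\ne l}q_j.$$

These inequalities hold initially and are preserved by convex combinations. Clearing does not decrease the upper bound. A step of an agent $j\ne l$ raises $x$ and the upper bound by the same amount. A step of agent $l$ from $x\ge0$ lowers both by $\beta\le\gamma$. A step of agent $l$ from $x<0$ raises $x$ to less than $\gamma$, while the upper bound is always at least $\gamma$. This proves the claim, and hence $|x|\le3\gamma$.

(b) Assign the *length* $\beta^j(r)=\alpha^j(r)/a^j_j(r)$ to the pause at agent $j$ at time $r$, and length zero to all other moves. Unrolling (2) gives, for any problem and any stopping rule,

$$x(\text{start})=\mathsf E\Big[x(\text{stop})-\sum_{\text{pauses }(j,r)}\beta^j(r)d_j(r)\Big]. \tag{14}$$

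On test problem $l$, relation (2) implies $\alpha^l(r)\le2\sigma$, and so $\beta^l(r)\le2\sigma/\eta$. Start the walk at any node, and stop it just after its first pause at $l$, or at time 0. By (14), the expected total length of the pauses at the other agents is at most $2m(2\sigma+2\sigma/\eta)$. The expected length of the stopped walk is therefore at most

$$(8m+2)\sigma/\eta\le\Lambda,\qquad\text{where }\Lambda=9m\sigma/\eta.$$

The lengths do not depend on the problem, so this bound holds for every $l$ and every starting node.

We pass from single agents to tours by the random ordering argument of Matthews [9]. Let $l_1,\ldots,l_m$ be a uniformly random ordering of the agents, independent of the walk. Let $\theta_p$ be the number of moves until the walk has paused at all of $l_1,\ldots,l_p$ or has ended, with $\theta_0=0$. If $\theta_p>\theta_{p-1}$, then $l_p$ is strictly the last of $l_1,\ldots,l_p$ in the order of first pauses, where agents with no pause are tied for last. By symmetry, this has probability at most $1/p$.

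Given the ordering, the event $\theta_p>\theta_{p-1}$ is determined after $\theta_{p-1}$ moves. On this event, the conditional expected length from $\theta_{p-1}$ to $\theta_p$ is at most $\Lambda$. Thus, from any node, the expected length until the walk completes a tour or ends is at most $\Lambda(1+\ln m)$. We apply this at the start and after each completed tour. The expected length of the whole walk from any node of time at most $k$ is then at most

$$C=\Lambda(1+\ln m)(1+\bar N(k)).$$

Now let $f_j(x)=\mu|x-R|$ for all $j$, where $\mu=\min\{L,R/(2C)\}$, and start at zero. By (14), all estimates up to time $k$ are at most $\mu C\le R/2$. Any convex combination of them has error at least $m\mu R/2$, which is the right-hand side of (13). ■

Take $\sigma=3\gamma$, and suppose that $\bar N(k)\ge1$. At a node attaining $\bar N(k)$, the transient term in (7) exceeds the second term in the minimum (13) by a factor of at most $108(1+\ln m)/\eta$. This comparison holds on each network separately, against schedules that know the network in advance. We make no optimality claim for the factor $m^2$ in the constant term of (7).

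## 5 Conclusions

We characterized the networks on which cost-independent stepsizes can make the distributed subgradient method solve every Lipschitz convex problem that has a minimizer. When self-weights are bounded below and old information is eventually discarded, these are exactly the recurrent networks, and one local rule succeeds on all of them. The characterization concerns the estimates of iteration (2) with given weights. It does not restrict protocols that choose their own weights or forward data in other ways.

Several questions remain open:

- The balancing rule uses labels and $m+1$ additional scalars. We do not know the least amount of side information with which a rule can succeed on every recurrent network.

- Our rate estimate concerns averaged vectors and a constant cap. For the estimates themselves, with a vanishing cap, we have proved convergence but no rate.

- Joint convexity may also be useful for smooth or strongly convex costs. It would be interesting to find the best rates for those classes in terms of the number of tours.
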